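\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Computational Power and Limits of Intermediate Rewards\\ for Stochastic Goal-Reaching Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many synchronous value iterations a goal-reaching task requires when its subgoals are rewarded in the best possible way. The task is a finite stochastic MDP whose subgoals may be revisited. We assume that an optimal policy meets a subgoal or the goal within $\tau$ expected steps from every state, and that the one-step fluctuation of the distance to the goal is $\sigma$-sub-Gaussian. A designer who knows the model and the distances of the subgoals to the goal chooses a discount factor and a reward for entering each subgoal or the goal. We give designs for which greedy policies are within a factor $1+\eps$ of the shortest expected time after a prescribed number $O(\tau+\sigma^2/\eps^2)$ of iterations. If every suboptimal action loses at least $\eps$ expected steps and $\sigma\ge1$, then $O((\tau\sigma/\eps)^2\log(2\tau\sigma/\eps))$ iterations give an exactly optimal policy. Neither bound depends on the size of the task or on the distance to the goal. For $\sigma\geq1$, large $\tau$ and small $\eps$, we prove lower bounds against all such rewards, of either sign, and all discount factors. The second bound is optimal up to a constant. So is the first when $\tau\ge1/\eps$, and otherwise it is optimal up to a factor $O(\log^2(1/\eps))$. In deterministic tasks, $O(\tau)$ iterations give exactly shortest paths. Thus reward design can remove the trade-off between computation and path length in deterministic tasks, but in general it cannot do so under noise.
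\end{abstract}

\section{Introduction}

Designers of reinforcement learning (RL) tasks routinely pay the agent for reaching subgoals. They hope to replace one long planning problem by a short one without changing the behavior that results. \citet{zhai} made this hope quantitative by counting the steps of synchronous value iteration (SVI) needed before a greedy policy reaches the goal. They studied deterministic Markov decision processes (MDPs) with equal rewards on \emph{one-way} subgoals, which cannot be visited twice. Under suitable conditions the count falls from the distance to the goal to the distance between subgoals. When there are several routes, however, the resulting path need not be the shortest. They left open stochastic transitions, unequal and negative rewards, and subgoals that can be revisited.

We allow all of these at once and determine what the best intermediate rewards can achieve in the worst case. The answer depends on two local quantities, the spacing of the subgoals and the noise of a single step.

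\subsection{Motivating Examples}\label{sec:examples}

\paragraph{A corridor.} An agent can stay where it is or walk toward a distant goal, and every $\tau$th cell is a subgoal. If all subgoals pay the same positive amount, an agent that cannot yet see the goal prefers to remain on one of them. Such loops are a familiar failure of reward design \citep{randlov}. The natural repair is to pay more near the goal, say $e^{-\lambda D}$ at distance $D$.

\paragraph{A gamble.} Now add an action that perturbs the distance by $\pm\sigma$ with equal probabilities. This multiplies the expectation of $e^{-\lambda D}$ by $\cosh(\lambda\sigma)$. For small $\lambda$, an agent with these values will give up about $\lambda\sigma^2/2$ steps of progress for each gamble. Rewards that grow slowly invite loops, and rewards that grow quickly invite gambles. On top of this, a slow route with many subgoals may pay more than a fast route with few. We therefore ask:
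\begin{center}
\emph{Can rewards on a given set of subgoals avoid all of these failures,\\ and how much lookahead does the agent then need?}
\end{center}

\subsection{Our Formulation and Main Results}

Let $D(s)$ be the least expected time from $s$ to the goal. The subgoals are given. They have \emph{spacing} $\tau$ if an optimal policy meets a subgoal or the goal within $\tau$ expected steps from every state. The task has \emph{noise} $\sigma$ if the one-step fluctuation of $D$ has a $\sigma$-sub-Gaussian lower tail. The designer chooses a discount factor and the rewards for entering the subgoals and the goal. All other states pay zero. The agent runs SVI from zero and then acts greedily, and we require good behavior from every initial state. Table~\ref{tab:main} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Transitions & Requirement on greedy policies & Sufficient & Necessary\\
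\midrule
Deterministic & shortest path & $O(\tau)$ & $\Omega(\tau)$\\
Stochastic & expected time $\le(1+\eps)D$ & $O(\tau+\sigma^2/\eps^2)$ & $\Omega(\tau+\sigma^2/(L\eps)^2)$\\
Stochastic & optimal, given action gap $\eps$ & $O(\Lambda^2\ln\Lambda)$ & $\Omega(\Lambda^2\ln\Lambda)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of SVI steps under the best design. Here $\Lambda=\tau\sigma/\eps$ and $L=\max\{1,\ln(1/\eps)/\ln\tau\}$, so $L=1$ when $\tau\ge1/\eps$. The table assumes $\tau\ge\tau_0$ and $\eps\le\eps_0$ for absolute constants $\tau_0,\eps_0$, and $\sigma\ge1$ in the stochastic rows.}
\label{tab:main}
\end{table}

\paragraph{Our Contributions}
\begin{enumerate}
\item We construct intermediate rewards from an optimal stopping problem. They attain the upper bounds in Table~\ref{tab:main} with no one-way or ordering assumption (Theorems~\ref{thm:near} and~\ref{thm:exact}).
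\item For near-shortest paths, estimates of $D$ at the subgoals are enough. An error of $\Delta$ costs $O(\Delta/\eps)$ further iterations. Given these estimates and the model, computing the rewards costs only a logarithmic factor more than running SVI with them.
\item We prove the lower bounds in Table~\ref{tab:main}. They hold for a designer who knows the whole task, may use negative rewards, and chooses both the discount factor and the iteration at which SVI stops (Theorem~\ref{thm:lower}).
\item We show that steep rewards cannot be avoided. In a corridor of length $N$ with spacing at least two, success after $k\ll N$ iterations forces two rewards to differ by a factor $e^{\Omega(N/k)}$ (Proposition~\ref{prop:range}).
\end{enumerate}

\subsection{Organization of this Paper}

Section~\ref{sec:background} defines the model and the two criteria. Section~\ref{sec:inter} gives the assumptions and constructs the rewards. Section~\ref{sec:main} states the results with proof sketches, and Section~\ref{sec:shortest} draws the consequences for shortest paths. Section~\ref{sec:discussion} covers earlier work and limitations. Complete proofs are in the appendices.

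\section{Background and Problem Formulation}\label{sec:background}

\subsection{Assumptions of the MDP}

A \emph{task} consists of a finite state space $\mc S$, a finite set of actions at each state, a transition kernel $P$, terminal states $\mc S_T$, and intermediate states (subgoals) $\mc S_I\subseteq\mc S\setminus\mc S_T$. The remaining states are called \emph{plain}. An episode $s_0,s_1,\dots$ stops at $T=\min\{t\ge0:s_t\in\mc S_T\}$. We write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$.

\begin{definition}[Distance and Excess]
The distance of $s$ to the goal is $D(s)=\min_\pi\E^\pi_s[T]$, which we assume finite for all $s$. The excess of an action $a$ at $s\notin\mc S_T$ is
\[
g(s,a)=1+P_aD(s)-D(s).
\]
\end{definition}

We use the standard facts about stochastic shortest paths with unit costs \citep{bt}. The function $D$ is the unique solution of $D=1+\min_aP_aD$ off $\mc S_T$ with $D=0$ on $\mc S_T$. In particular $g\ge0$, and a stationary policy is optimal from all states exactly when all its actions have zero excess. Any policy with finite expected time satisfies
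\begin{equation}\label{eq:excess}
\E_s^\pi[T]=D(s)+\E_s^\pi\sum_{t<T}g(s_t,a_t).
\end{equation}
Throughout, ``optimal'' refers to expected time. A task has \emph{action gap} $\eps$ if every nonzero excess is at least $\eps$. Deterministic tasks have action gap $1$.

\subsection{Successful Q-Functions}

A \emph{design} is a discount factor $\gamma\in(0,1]$ together with a function $r:\mc S\to\mathbb R$ that vanishes on plain states. The agent receives $r(s')$ on every transition into $s'$. Starting from $V_0=0$, SVI computes
\[
Q_k(s,a)=P_a(r+\gamma V_k)(s),\qquad V_{k+1}(s)=\max_aQ_k(s,a)\qquad(s\notin\mc S_T),
\]
with $V_k=0$ on $\mc S_T$. It is convenient to work with the \emph{arrival values} $U_k=r+\gamma V_k$. They satisfy $Q_k(s,a)=P_aU_k(s)$ and
\begin{equation}\label{eq:U}
U_{k+1}=r+\gamma\max_aP_aU_k\ \text{ off }\mc S_T,\qquad
U_k(s)=\max_\pi\E_s^\pi\sum_{t=0}^{\min(k,T)}\gamma^tr(s_t),
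\end{equation}
where the last maximum includes time-dependent policies. An action is \emph{greedy} at $s$ if it maximizes $Q_k(s,\cdot)$. A greedy policy fixes one greedy action at each state.

\begin{definition}[$\eps$-Successful and $\eps$-Correct Q-Functions]
$Q_k$ is $\eps$-successful if every greedy policy $\pi$ has $\E^\pi_s[T]\le(1+\eps)D(s)$ for all $s$. It is $\eps$-correct if every greedy action at every non-terminal state has excess less than $\eps$.
\end{definition}

In a task with action gap $\eps$, being $\eps$-correct means that every greedy policy is optimal. Both definitions must quantify over all greedy policies, since otherwise $r=0$ would satisfy them.

\section{Intermediate States and Intermediate Rewards}\label{sec:inter}

\subsection{Intermediate States}

Let $T_I=\min\{t\ge1:s_t\in\mc S_I\cup\mc S_T\}$.

\begin{assumption}[Spacing]\label{as:tau}
There is an optimal stationary policy $\pi^\star$ with $\E_s^{\pi^\star}[T_I]\le\tau$ for all $s\notin\mc S_T$. Here $\tau\ge1$.
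\end{assumption}

\begin{assumption}[Noise]\label{as:sigma}
For all $s\notin\mc S_T$, all actions $a$ and all $\theta\ge0$,
\[
\E_{s'\sim P(\cdot|s,a)}\exp\big(\theta\,[P_aD(s)-D(s')]\big)\le\exp(\theta^2\sigma^2/2).
\]
\end{assumption}

\subsection{The Interpretation of the Assumptions}

Assumption~\ref{as:tau} concerns a single policy. Other policies may avoid the subgoals, meet them at every step, or circle among them forever. The set $\mc S_I$ may also contain any number of misleading subgoals.

By Hoeffding's lemma, Assumption~\ref{as:sigma} holds if the possible outcomes of each action differ in distance to the goal by at most $2\sigma$. It holds with $\sigma=0$ in deterministic tasks. It holds with $\sigma=O(1)$ in a maze of any size in which a slip costs a bounded expected number of steps.

\subsection{Rewards}\label{sec:rewards}

Suppose that the designer has \emph{labels} $\widehat D$ on the subgoals with
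\begin{equation}\label{eq:labels}
D(s)\le\widehat D(s)\le D(s)+\Delta\qquad(s\in\mc S_I).
\end{equation}
Estimates with two-sided error $\Delta/2$ take this form after a shift. Fix $\lambda,\eta>0$ and put
\[
W=e^{-\lambda D},\qquad\beta=e^{-\lambda-\eta}.
\]
Let $\varphi=e^{-\lambda\widehat D}$ on subgoals and $\varphi=0$ on plain states. Consider an auxiliary agent with discount $\beta$ that is paid only once. It may stop at any state $s$ for the payment $\varphi(s)$, or continue to the goal for the payment $1$. Its value $Z$ is the unique solution of
\begin{equation}\label{eq:Z}
Z=\max\{\varphi,\ \beta\max_aP_aZ\}\ \text{ off }\mc S_T,\qquad Z=1\ \text{ on }\mc S_T.
\end{equation}

\begin{definition}[Stopping Reward]
The stopping reward with parameters $(\lambda,\eta)$ equals $1$ on $\mc S_T$, and elsewhere it is
\begin{equation}\label{eq:r}
r^\circ=Z-\beta\max_aP_aZ=\big(\varphi-\beta\max_aP_aZ\big)_+.
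\end{equation}
\end{definition}

This reward is nonnegative and vanishes on plain states. A subgoal pays only the part of its target value that cannot be earned later. Subgoals on short cycles or in dense clusters therefore pay little, and no policy can collect more than $Z$ at discount $\beta$. This property takes the place of the one-way assumption.

\section{Main Results}\label{sec:main}

\subsection{Near-Shortest Paths}

Put $M=10e^{12}$ and $C_0=14M^2$. We have not optimized any constants.

\begin{theorem}[Finding a Near-Shortest Path]\label{thm:near}
Consider a task satisfying Assumptions~\ref{as:tau} and~\ref{as:sigma}, labels satisfying \eqref{eq:labels}, and $\eps\in(0,1]$. Let $H$ be an integer with
\[
H\ge\max\{4\tau,\ C_0^2\sigma^2/\eps^2,\ 4C_0\Delta/\eps\},
\]
and set $\eta=1/H$, $\lambda=C_0\eta/\eps$ and $\gamma=e^{-\lambda+\eta}$. Let $r=3$ on $\mc S_T$, $r=0$ on plain states, and
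\[
r^\circ\le r\le r^\circ+\eta W\quad\text{on }\mc S_I.
\]
Then $Q_k$ is $\eps$-successful for $k=6H$. Such a reward can be computed from $P$ and the labels by $\lceil2H\ln H\rceil+1$ synchronous updates of \eqref{eq:Z}.
\end{theorem}

The proof is in Appendix~\ref{app:near}. Its main idea is to use two discount factors: the rewards are calibrated at $\beta$ but given to a slightly more patient agent, with $\gamma=e^{2\eta}\beta$. After $6H$ steps this patience has raised $U_k$ to at least $2Z$, while keeping it within a constant factor of $W$. Subtracting $Z$ from $U_k$ cancels the immediate rewards, and what remains grows in expectation by a factor $e^{\lambda-O(\eta)}$ under every greedy action. It follows that an action with large excess must increase the expectation of the bounded function $((U_k-Z)/W)^2$. Individual greedy actions may be poor, but their total excess is small.

\subsection{Exactly Shortest Paths}

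To control every action we use exact labels and a single discount factor.

\begin{theorem}[Finding the Shortest Path]\label{thm:exact}
Consider a task satisfying Assumptions~\ref{as:tau} and~\ref{as:sigma}, the labels $\widehat D=D$, and $\eps\in(0,1]$. Let $\kappa=\min\{1,\eps^2/(4\tau\sigma^2)\}$, with $\kappa=1$ if $\sigma=0$. Set $\lambda=\kappa/\eps$ and $\eta=\kappa/(4\tau)$. Under the design $r=r^\circ$, $\gamma=\beta$, the function $Q_k$ is $\eps$-correct for every
\[
k\ge2\tau+\frac{8\tau}{\kappa}\ln\frac8\kappa.
\]
In particular, in a deterministic task with $\eps=1$, every greedy policy follows shortest paths once $k\ge19\tau$.
\end{theorem}

The auxiliary agent loses at most a factor $e^{-\eta\tau}$ by having to stop at a subgoal, so $Z$ is close to $W$. Moreover, SVI converges to $Z$ at rate $e^{-\eta/2}$ in error \emph{relative to $W$}. This is why the distance to the goal does not appear. See Appendix~\ref{app:exact}.

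\subsection{Limits of Intermediate Rewards}

\begin{theorem}[Lower Bounds for All Designs]\label{thm:lower}
There are absolute constants $c,\eps_0,\tau_0>0$ such that the following holds whenever $\sigma\ge1$, $\tau\ge\tau_0$ and $0<\eps\le\eps_0$. Let $L=\max\{1,\ln(1/\eps)/\ln\tau\}$ and $\Lambda=\tau\sigma/\eps$.
\begin{enumerate}[(a)]
\item There is a task satisfying Assumptions~\ref{as:tau} and~\ref{as:sigma} in which no design makes $Q_k$ $\eps$-successful for any $k<\max\{\tau/2,\ c\sigma^2/(L\eps)^2\}$.
\item There is a task satisfying Assumptions~\ref{as:tau} and~\ref{as:sigma}, with action gap $\eps$, in which no design makes $Q_k$ $\eps$-correct for any $k<c\Lambda^2\ln\Lambda$.
\item There is a deterministic task satisfying Assumption~\ref{as:tau} in which, for every design and every $k<\tau/2$, some greedy policy fails to reach the goal from some state.
\end{enumerate}
\end{theorem}

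The difficulty is that the designer has a free real parameter at every subgoal. In Appendix~\ref{app:lower} we eliminate all of them by comparing three routes of length about $k$ with the terminal reward $B$.
\begin{itemize}
\item On a \emph{priced lane}, the agent can spend time to meet more subgoals. If it rarely does so, the lane cannot be worth much more than its terminal reward.
\item On a \emph{noisy lane}, the agent can ignore the subgoals, and it sometimes arrives early. The lane is worth at least the terminal reward from these early arrivals.
\item On a \emph{rigid lane}, one extra step moves the goal out of sight, and the value drops by a known multiple of $B$.
\end{itemize}
Forks between the lanes force an order on their values. If $k$ is too small, no discount factor is consistent with that order.

Let $K_{\rm succ}(\tau,\sigma,\eps)$ be the least $K$ such that every task satisfying Assumptions~\ref{as:tau} and~\ref{as:sigma} has a design and some $k\le K$ for which $Q_k$ is $\eps$-successful. Define $K_{\rm corr}$ in the same way for $\eps$-correctness. The three theorems give the following.

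\begin{corollary}[Optimal Number of Iterations]
Let $\sigma\ge1$, $\tau\ge\tau_0$ and $0<\eps\le\eps_0$. Then, with absolute implied constants,
\[
K_{\rm corr}=\Theta\Big(\frac{\tau^2\sigma^2}{\eps^2}\ln\frac{\tau\sigma}{\eps}\Big),
\qquad\text{and, if }\tau\ge\frac1\eps,\qquad
K_{\rm succ}=\Theta\Big(\tau+\frac{\sigma^2}{\eps^2}\Big).
\]
\end{corollary}

\subsection{The Magnitude of Intermediate Rewards}

Our rewards vary exponentially with the distance to the goal. This is already necessary in the corridor of Section~\ref{sec:examples}.

\begin{proposition}[Rewards Must Grow Exponentially]\label{prop:range}
Let $\mc S=\{0,\dots,N\}$ and $\mc S_T=\{0\}$. At $x\ge1$ the agent can stay or move to $x-1$. The subgoals are the positive multiples of an integer $\tau\ge2$. Suppose that $N>2k+3$ and that, under some design, every greedy policy for $Q_k$ reaches the goal from every state. Then two subgoals have positive rewards whose ratio is at least $\exp\big(\frac{N-2k-3}{2k+2}\big)$.
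\end{proposition}

To leave a rewarded subgoal, the agent must see a later one that makes up for the unpaid steps in between. These increases compound (Appendix~\ref{app:range}). For comparison, the choice $r=r^\circ+\eta W$ on $\mc S_I$ in Theorem~\ref{thm:near} puts all nonzero rewards in $[\eta e^{-\lambda\max_sD(s)},3]$. Their ratios are at most $k\exp(O(\max_sD(s)/(\eps k)))$, so for fixed $\eps$ the exponent has the right order.

\section{Connections to Finding the Shortest Path}\label{sec:shortest}

\paragraph{Deterministic Tasks} \citet{zhai} showed that equal intermediate rewards can lead the agent along a longer route. By Theorems~\ref{thm:exact} and~\ref{thm:lower}(c), under the best design, finding shortest paths has the same worst-case cost $\Theta(\tau)$ as reaching the goal at all. Note that $\tau$ is measured along optimal routes. Subgoals that lie only on a long detour do not make it small.

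\paragraph{Stochastic Tasks} Fix $\sigma\ge1$ and $\eps\le\eps_0$, and let $\tau$ grow. On the task of Theorem~\ref{thm:lower}(b), some design gives a path within a factor $1+\eps$ of optimal in $O(\tau)$ iterations. On the same task, every design needs $\Omega(\tau^2\ln\tau)$ iterations to make all greedy policies optimal. Here the trade-off between computation and path length is a property of the task.

\paragraph{Adding Subgoals} In the worst case, reducing the spacing helps the search for near-shortest paths until $\tau$ is of order $\sigma^2/\eps^2$. Reducing it further, down to $\max\{\tau_0,1/\eps\}$, gains only a constant factor. For exactly shortest paths the gain is quadratic in the spacing, up to a logarithm, over this whole range.

\section{Related Works and Discussion}\label{sec:discussion}

\subsection{Related Works}

\paragraph{Intermediate Rewards} The closest work is \citet{zhai}. We take from it the reward model, the SVI count and the question of the trade-off. \citet{sowerby} compute rewards with a short effective horizon by linear programming, and find experimentally that subgoal rewards should increase toward the goal. Proposition~\ref{prop:range} proves a rate for this increase when plain states pay nothing and the agent can stay in place. \citet{tiered} show that exponentially separated reward tiers induce Pareto-optimal policies, and study learning speed empirically. \citet{an} give inequalities on rewards that make a planner in a deterministic MDP prefer goals within its horizon. \citet{devidze} design sparse, informative rewards by discrete optimization while constraining the optimal policies. We know of no earlier matching upper and lower bounds on the number of iterations attainable with subgoal rewards in stochastic MDPs.

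\paragraph{Reward Shaping and the Planning Horizon} Potential-based shaping with the optimal value function makes a one-step greedy policy optimal \citep{ng}. Other methods change the reward to compensate for a smaller discount factor \citep{tessler,cheng}. In general these rewards are paid throughout the state space, and our lower bounds quantify the cost of confining them to subgoals. \citet{laud} explain shaping through a reward horizon. \citet{laidlaw} relate an effective horizon, based on value iteration from the Q-function of a random policy, to the performance of deep RL.

\paragraph{Hierarchical RL} Options and decompositions can also reduce planning time \citep{jinnai,wen}. They change the planner or its actions, both of which are fixed here.

\paragraph{Origin of the Techniques} The function $Z$ is the least excessive majorant of optimal stopping theory. Equation~\eqref{eq:r} is a controlled version of the classical representation of such a function as a potential, which is related to balayage \citep{dynkin}. The link between exponential values and attitude to risk goes back to \citet{howard}. Using a finite-horizon value as a Lyapunov function is standard in receding-horizon control \citep{grune}. The priced lane borrows from mechanism design the idea that a choice from a menu reveals a valuation \citep{myerson}.

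\subsection{Discussion}

\paragraph{Practical Implications} The construction suggests two rules. Let the target values of subgoals grow geometrically with progress, at a rate that decreases with the noise. Then pay each subgoal its target value minus the discounted value still available after it.

\paragraph{Limitations} Our results concern planning in a known model, with the discount factor as part of the design. They take the labels as input. Theorem~\ref{thm:near} applies at the prescribed iteration and makes no claim about later ones, whereas Theorem~\ref{thm:exact} holds for all later iterations. The constants in Theorems~\ref{thm:near} and~\ref{thm:lower} are far from practical. The lower bounds concern rewards that depend only on the state entered.

\subsection{Future Works}

For $\tau<1/\eps$, our bounds on $K_{\rm succ}$ differ by a factor $O(L^2)$, and we do not know the exact order. The case $0<\sigma<1$ is also open. It would be useful to know the optimal count when $Q_k$ must remain $\eps$-successful at all later iterations, and to obtain analogous bounds for agents that learn from samples.

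\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:near}}\label{app:near}

The choice of $H$ gives $\eta\ge\lambda^2\sigma^2$, $\eta\le\eta\tau\le1/4$ and $\lambda\Delta\le1/4$. Hence Lemmas~\ref{lem:W} and~\ref{lem:Z} apply. The claim about computing $r$ follows from Lemma~\ref{lem:Z}(c) with $j=\lceil2H\ln H\rceil$. Let $k=6H$ and
\[
U=U_k,\qquad Y=U-Z,\qquad f=Y/W.
\]
On $\mc S_T$ we have $U=3$ and $Z=W=1$, so $f=2$.

\paragraph{Step 1: $2W\le U\le MW$.}
We have $r\le3r^\circ+\eta W$ everywhere and $\gamma^t\le e^{12}\beta^t$ for $t\le k$. Under any policy, Lemma~\ref{lem:W}(a) gives $\E_s[\beta^tW(s_t);\,t\le T]\le W(s)$. By \eqref{eq:U} and Lemma~\ref{lem:Z},
\[
U\le e^{12}\big(3Z+\eta(k+1)W\big)\le10e^{12}W=MW.
\]
For the lower bound, $r\ge r^\circ\ge0$ and $\gamma\ge\beta$. So Lemma~\ref{lem:Z}(a) and (b) give
\[
U_{4H}\ge(e^{-1/2}-e^{-2})W\ge0.4\,W.
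\]
Follow $\pi^\star$ for $N=\min(2H,T)$ steps. Rewards are nonnegative, so $U(s)\ge\E_s[\gamma^NU_{k-N}(s_N)]$. If $N=2H$, the quantity in brackets is at least $0.4e^2e^{-\lambda N}W(s_N)$. If $N<2H$, then $s_N$ is terminal and the quantity is at least $3e^{-\lambda N}W(s_N)$. Since $0.4e^2>2$, Lemma~\ref{lem:W}(b) gives $U\ge2W$. As $0\le Z\le W$, we conclude that
\begin{equation}\label{eq:fbounds}
Z\le W\le Y,\qquad1\le f\le M.
\end{equation}

\paragraph{Step 2: $Y$ grows under greedy actions.}
Let $a$ be greedy at $s\notin\mc S_T$, and evaluate all functions at $s$. Since $r\ge0$, we have $U_{k+1}\ge U$. By \eqref{eq:r}, $r\le Z-\beta P_aZ+\eta W$. Therefore
\[
\gamma P_aU=U_{k+1}-r\ge Y+\beta P_aZ-\eta W,
\]
that is, $\gamma P_aY+(\gamma-\beta)P_aZ\ge Y-\eta W$. By \eqref{eq:fbounds}, this implies $(2\gamma-\beta)P_aY\ge(1-\eta)Y$. Now $2\gamma-\beta=\gamma(2-e^{-2\eta})\le e^{-\lambda+3\eta}$ and $1-\eta\ge e^{-2\eta}$. Hence
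\[
P_aY\ge e^{\lambda-5\eta}\,Y.
\]

\paragraph{Step 3: excess increases $f^2$.}
Write $g=g(s,a)$. The Cauchy--Schwarz inequality gives $(P_aY)^2\le P_a(f^2)\,P_a(W^2)$. By Step 2 and Lemma~\ref{lem:W}(a),
\begin{equation}\label{eq:drift}
P_a(f^2)\ge e^{2\lambda g-12\eta}f^2\ge f^2+2\lambda g-12\eta M^2.
\end{equation}
The last inequality uses $e^x\ge1+x$, $g\ge0$ and $1\le f\le M$.

\paragraph{Step 4: the expected time.}
Let $\Phi=D+(4-f^2)/(2\lambda)$. This function is bounded and vanishes on $\mc S_T$. By \eqref{eq:drift} and $P_aD=D-1+g$, every greedy action satisfies
\[
P_a\Phi\le\Phi-1+6\eta M^2/\lambda=\Phi-(1-3\eps/7).
\]
Thus any greedy policy has
\[
(1-3\eps/7)\,\E_s[\min(T,n)]\le\Phi(s)-\E_s\Phi(s_{\min(T,n)})\qquad\text{for all }n.
\]
The right side is bounded in $n$, so $T$ is almost surely finite. Letting $n\to\infty$ gives $\E_s[T]\le\Phi(s)/(1-3\eps/7)$.

It remains to compare $\Phi$ with $D$. Suppose that $D(s)<k$. Under $\pi^\star$, Markov's inequality gives $\Prob(T\le k)\ge1-D(s)/k$. Also $\E[T\mid T\le k]\le D(s)$, so Jensen's inequality gives $\E[\gamma^T\mid T\le k]\ge\gamma^{D(s)}\ge W(s)$. Counting only the terminal reward, we get $U\ge3W(1-D/k)$. This bound is trivial when $D\ge k$. Hence $f\ge2-3D/k$ everywhere, and
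\[
4-f^2\le4(2-f)\le12D/k=2\eta D.
\]
So $\Phi\le(1+\eta/\lambda)D\le(1+\eps/14)D$. Finally, $(1+\eps/14)/(1-3\eps/7)\le1+\eps$ for $\eps\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The definition of $\kappa$ gives $\eta\ge\lambda^2\sigma^2$. The bound on $k$ gives $e^{-\eta k/2}\le e^{-\eta\tau}\kappa/8$, and $\eta\tau=\kappa/4$. By Lemma~\ref{lem:Z} with $\Delta=0$,
\[
W\ge U_k\ge e^{-\kappa/4}(1-\kappa/8)W\ge e^{-\kappa/2}W.
\]
Let $a$ be greedy at $s$ and let $a^\star$ have zero excess there. Jensen's inequality gives $P_{a^\star}W(s)\ge e^\lambda W(s)$. With Lemma~\ref{lem:W}(a),
\[
e^{\lambda-\kappa/2}W(s)\le P_{a^\star}U_k(s)\le P_aU_k(s)\le e^{\lambda-\lambda g(s,a)+\eta/2}W(s).
\]
So $\lambda g(s,a)\le\kappa/2+\eta/2\le5\kappa/8$, which gives $g(s,a)\le5\eps/8$. In a deterministic task, $\kappa=1$, all excesses are integers, and $2+8\ln8<19$. \qed

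\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All tasks below have one terminal state $\bot$, and we write $B=r(\bot)$. The action \emph{stay} returns to the current state and has excess $1$. If stay is greedy anywhere, then $Q_k$ is neither $\eps$-successful nor $\eps$-correct. We fix a large absolute constant $k_0$, take $\tau_0\ge2k_0$ large, and take $\eps_0$ and $c$ small. Note that $L\eps\le\eps\ln(1/\eps)$ is then as small as we wish.

\paragraph{Proof of (c).}
Take a path of $\lfloor\tau\rfloor$ plain states leading to $\bot$, where each state can stay or advance. It has spacing at most $\tau$. If $k<\tau/2$, both actions at the far end have $Q_k=0$, so stay is greedy.

\medskip
For (a) and (b), this path excludes all $k<\tau/2$. For each remaining $k$ in the stated range, which satisfies $k\ge k_0$, we build a component that excludes it. The task is the union of the path and these finitely many components, which share only $\bot$. Fix such a $k$ and write $U=U_k$. Its component has three lanes and a few forks.

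\paragraph{The priced lane.}
Its parameters are an integer $n$ and a menu $(q_j,w_j)_{j=0}^J$ with
\[
4/\tau=q_0<\dots<q_J=1/2,\qquad0=w_0<\dots<w_J\le1/2.
\]
It has plain states $p_0,\dots,p_n$ and $b_1,\dots,b_n$, and subgoals $c_1,\dots,c_n$. Each of these states has the action stay. The other actions are as follows.
\begin{itemize}
\item From $p_0$ the agent can move to $\bot$. From $b_i$ or $c_i$ it can move to $p_{i-1}$.
\item At $p_i$ with $i\ge1$, action $j$ leads to $c_i$ with probability $q_j$, back to $p_i$ with probability $w_j$, and to $b_i$ otherwise.
\end{itemize}
Thus $D(p_i)=2i+1$, $D(b_i)=D(c_i)=2i$, and action $j$ has excess $w_j$. Lemma~\ref{lem:priced} bounds $U(p_n)$ in terms of
\begin{equation}\label{eq:delta}
\delta_j=\frac{q_j(w_{j+1}-w_j)}{q_{j+1}-q_j}\quad(j<J),\qquad\delta_J=1.
\end{equation}

\paragraph{The rigid lane.}
This is a deterministic path $z_2\to z_1\to z_0\to\dots\to\bot$ with one action per state and $D(z_j)=k-1+j$. The states $z_1,z_2$ are plain, and its other non-terminal states are subgoals. Put $u_j=U(z_j)$. The sum in \eqref{eq:U} includes the whole path from $z_0$ and from $z_1$. From $z_2$ it omits only $\bot$. Hence
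\begin{equation}\label{eq:rigid}
u_1=\gamma u_0,\qquad u_2=\gamma u_1-\gamma^{k+1}B.
\end{equation}

\paragraph{The noisy lane.}
Its parameter is a positive integer $X$. Put $\ell=\lfloor\min(\sigma,k/4)\rfloor\ge1$ and $N=X+(k+1)\ell$. Each position $x\in\{1,\dots,N\}$ has a plain copy and a subgoal copy, and position $0$ is $\bot$. If $\ell<x\le N-\ell$, the next position is $x-1\pm\ell$ with equal probabilities. Otherwise it is $x-1$. There are two actions, which only select the copy of the next position. The distance to the goal equals the position, so both actions are optimal. Let $v$ be the plain copy of $X$. The law of $T$ from $v$ does not depend on the policy. By always selecting plain copies we obtain, for $B>0$ and $y\ge0$,
\begin{equation}\label{eq:noisy}
U(v)\ge B\gamma^{k-y}\,\Prob_v(T\le k-y).
\end{equation}

\paragraph{The assumptions.}
A \emph{fork} is a plain state with two actions leading into the lanes. In every fork below, the optimal action enters the priced lane or the rigid lane. Under the optimal actions, $\E[T_I]$ is at most $2/q_0=\tau/2$ in the priced lane and at most $2$ in the rigid lane. It equals $1$ in the noisy lane if subgoal copies are selected. So Assumption~\ref{as:tau} holds. The outcomes of each action, including those at the forks below, differ in distance by at most $2\ell\le2\sigma$. So Assumption~\ref{as:sigma} holds.

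\paragraph{Proof of (a).}
Let $k_0\le k<c\sigma^2/(L\eps)^2$. Use the menu
\[
J=\lfloor\log_2(1/\eps)\rfloor-1,\qquad w_j=\eps(2^j-1),\qquad q_j=\frac4\tau\Big(\frac\tau8\Big)^{j/J}.
\]
Then $w_J+\eps\in(1/4,1/2]$. For $j<J$, since $\ln(\tau/8)\ge\frac12\ln\tau$,
\[
\delta_j=\frac{w_j+\eps}{(\tau/8)^{1/J}-1}\le\frac{J(w_j+\eps)}{\ln(\tau/8)}\le3L(w_j+\eps).
\]
Thus $\delta_j\le4L(w_j+\eps)$ for all $j\le J$.

Let $G=\lceil2\eps k\rceil$. Choose $n$ with $2n+1\in\{k-G-1,k-G\}$, and put $X=k+1+G$. Add one fork that chooses between $p_n$ and $z_1$, and another that chooses between $z_2$ and $v$. Each fork has distance less than $2k$, and its second choice has excess at least $G\ge2\eps k$.

Suppose that $Q_k$ is $\eps$-successful. Then neither second choice is greedy, so
\begin{equation}\label{eq:forksa}
U(p_n)>u_1,\qquad u_2>U(v).
\end{equation}
Fix a greedy policy and let $j(i)$ be its action at $p_i$. From $p_n$ it visits every $p_i$, so \eqref{eq:excess} gives $\sum_iw_{j(i)}\le\eps k$. Hence $\sum_i\delta_{j(i)}\le4L(\eps k+\eps n)\le6L\eps k$. Put $m=\lceil8L\eps k\rceil+2$. Lemma~\ref{lem:priced} gives
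\[
B>0,\qquad U(p_n)\le B\gamma^{k-m}.
\]

Now take $y=11m\le88L\eps k+33$. Then $X\le k+y$ and $y\le k/16$. The choice of constants also gives
\[
264\le\tfrac12\sqrt k,\qquad704L\eps\sqrt k\le\tfrac14\min(\sigma,k/4)\le\tfrac12\ell,
\]
so $8y\le\ell\sqrt k$. Lemma~\ref{lem:walk} and \eqref{eq:noisy} give $U(v)\ge B\gamma^{k-11m}/11$. In particular $u_2>0$, so \eqref{eq:rigid} gives $u_1\ge u_2+\gamma^kB$. Combining these bounds with \eqref{eq:forksa},
\[
B\gamma^{k-m}>B\gamma^k+B\gamma^{k-11m}/11.
\]
With $z=\gamma^{-m}\geq1$, this says $z>1+z^{11}/11$. That contradicts Bernoulli's inequality $z^{11}\ge1+11(z-1)$.

\paragraph{Proof of (b).}
Let $k_0\le k<c\Lambda^2\ln\Lambda$. Use the menu with $J=1$ and $w_1=\eps$, for which $\delta_0\le16\eps/\tau$. Choose $n$ with $2n+1\in\{k-3,k-2\}$, and put $X=k$. Add three forks, which choose
\begin{enumerate}[(i)]
\item between $p_n$ and $z_0$;
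\item between $p_n$ and $v$;
\item between a lottery ($z_0$ with probability $3/4$, $z_2$ with probability $1/4$) and $z_1$.
\end{enumerate}
In each fork the second choice has excess at least $1/2$. So the task has action gap $\eps$.

Suppose that $Q_k$ is $\eps$-correct. Then action $0$ is the only greedy action at each $p_i$ with $i\geq1$. Put $m=\lceil8\eps k/\tau\rceil+363$. Lemma~\ref{lem:priced} and forks (i) and (ii) give
\begin{equation}\label{eq:forksb}
B>0,\qquad\max\{u_0,U(v)\}<U(p_n)\le B\gamma^{k+1-m}.
\end{equation}
Fork (iii) gives $3u_0+u_2>4u_1$. By \eqref{eq:rigid}, this is
\[
\gamma^{k+1}B<(1-\gamma)(3-\gamma)u_0.
\]
So $\gamma<1$ and $u_0>0$. Let $\mu=-\ln\gamma\ge1-\gamma$. With \eqref{eq:forksb} we get $1<3\mu e^{\mu m}$, and hence $m/3<\mu m\,e^{\mu m}\le e^{2\mu m}$. Now \eqref{eq:noisy} with $y=2m$ and \eqref{eq:forksb} give
\begin{equation}\label{eq:tail}
\Prob_v(T\le k-2m)<\gamma^m<\sqrt{3/m}.
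\end{equation}
On the other hand $2m\le k/16$, so by Lemma~\ref{lem:walk} this probability is at least $11^{-\nu}$, where $\nu=\lceil256m^2/(\ell^2k)\rceil$. If $\nu=1$, this contradicts \eqref{eq:tail}, because $m\ge363$.

Suppose that $\nu>1$. Then $m>\ell\sqrt k/16\ge728$, and the definition of $m$ gives $m\le16\eps k/\tau$. It follows that $\ell<256\eps\sqrt k/\tau<\lfloor k/4\rfloor$, so $\ell=\lfloor\sigma\rfloor\ge\sigma/2$. Consequently
\[
\sqrt k>\Lambda/512,\qquad m>\Lambda/8192,\qquad\nu\le1+2^{18}k/\Lambda^2\le1+2^{18}c\ln\Lambda.
\]
Take $c$ with $2^{18}c\ln11\le1/4$. Then \eqref{eq:tail} implies $\Lambda^{-1/4}/11<\sqrt{24576/\Lambda}$. This is false, since $\Lambda\ge\tau_0$ is large. \qed

\subsection{Proof of Proposition~\ref{prop:range}}\label{app:range}

Stay is never greedy, so $U_k(x)<U_k(x-1)$ for all $x\ge1$. One of $N$ and $N-1$ is plain. Call it $x_0$. Staying there shows $U_k(x_0)\ge0$, so $U_k(x_0-1)>0$. Hence some subgoal at a position at least $N-k-2>k+1$ has a positive reward.

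Let $\alpha=1/(2k+2)$, and let $x>k+1$ be a subgoal with $r(x)>0$. We claim that $r(x-j)>e^{\alpha j}r(x)$ for some $1\le j\le k+1$. Suppose not. Consider any trajectory $s_0=x-1,s_1,\dots,s_k$, which cannot reach the goal. Fix $n\le k$ and write $s_n=x-j$. At least $j-\lfloor j/\tau\rfloor\ge j/2$ of the states $s_0,\dots,s_n$ are plain. Therefore
\[
\sum_{t=0}^nr(s_t)\le(n+1-j/2)e^{\alpha j}r(x)\le(n+1)e^{\alpha j-j/(2n+2)}r(x)\le(n+1)r(x).
\]
The weights $\gamma^t$ are positive and nonincreasing, so summation by parts gives
\[
\sum_{t=0}^k\gamma^tr(s_t)\le r(x)\sum_{t=0}^k\gamma^t\le U_k(x).
\]
Thus $U_k(x-1)\le U_k(x)$, a contradiction. Apply the claim repeatedly until the position is at most $k+1$. The position falls by at least $N-2k-3$ in total, which gives the stated ratio. \qed

\section{Auxiliary Lemmas}

In the first two lemmas, Assumptions~\ref{as:tau} and~\ref{as:sigma} hold, the notation is that of Section~\ref{sec:rewards}, and $\eta\ge\lambda^2\sigma^2$.

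\begin{lemma}[Growth of $W$]\label{lem:W}
\leavevmode
\begin{enumerate}[(a)]
\item For $s\notin\mc S_T$ and an action $a$ with excess $g$,
\[
P_aW(s)\le e^{\lambda-\lambda g+\eta/2}W(s),\qquad P_a(W^2)(s)\le e^{2\lambda-2\lambda g+2\eta}W(s)^2.
\]
In particular, $\beta P_aW(s)\le e^{-\eta/2}W(s)$.
\item Under $\pi^\star$, every stopping time $N\le T$ satisfies
\[
\E_s[N+D(s_N)]=D(s),\qquad\E_s[e^{-\lambda N}W(s_N)]\ge W(s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $P_aD=D-1+g$ and Assumption~\ref{as:sigma} with $\theta=\lambda$ and $\theta=2\lambda$. For (b), the process $t+D(s_t)$ stopped at $T$ is a martingale with bounded increments, and $\E[T]<\infty$. Optional stopping gives the identity, and Jensen's inequality gives the bound.
\end{proof}

\begin{lemma}[The Stopping Reward]\label{lem:Z}
\leavevmode
\begin{enumerate}[(a)]
\item $e^{-\eta\tau-\lambda\Delta}W\le Z\le W$.
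\item The arrival values $U^\circ_t$ for reward $r^\circ$ and discount $\beta$ satisfy $0\le Z-U^\circ_t\le e^{-\eta t/2}W$.
\item Let $Z_j$ be the result of $j$ updates of \eqref{eq:Z}, starting from the indicator of $\mc S_T$. Then $r_j=(\varphi-\beta\max_aP_aZ_j)_+$ satisfies $r^\circ\le r_j\le r^\circ+e^{-\eta j/2}W$ on $\mc S_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The update in \eqref{eq:Z} is a monotone contraction in the maximum norm. It preserves the set of functions between $0$ and $W$, because $\varphi\le W$ and $\beta P_aW\le W$. Hence $0\le Z\le W$. The lower bound is clear on $\mc S_T$. Off $\mc S_T$ we have $Z\ge\beta P_aZ$ for every $a$. So under $\pi^\star$, the process $\beta^tZ(s_t)$ stopped at $T$ is a nonnegative supermartingale. Also $Z\ge e^{-\lambda\Delta}W$ on $\mc S_I\cup\mc S_T$. Stopping at $T_I$, and then using Jensen's inequality and Lemma~\ref{lem:W}(b),
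\[
Z(s)\ge\E_s\exp\big(-\lambda[T_I+D(s_{T_I})]-\eta T_I-\lambda\Delta\big)\ge\exp\big(-\lambda D(s)-\eta\tau-\lambda\Delta\big).
\]

For (b) and (c), Lemma~\ref{lem:W}(a) shows that for any function $F$ and any $\rho\ge0$,
\begin{equation}\label{eq:contract}
0\le Z-F\le\rho W\quad\Longrightarrow\quad0\le\beta\max_aP_aZ-\beta\max_aP_aF\le e^{-\eta/2}\rho W.
\end{equation}

(b) By \eqref{eq:r}, $Z$ is a fixed point of the recursion \eqref{eq:U} for $(r^\circ,\beta)$, and it agrees with $U_t^\circ$ on $\mc S_T$. We have $0\le Z-U^\circ_0=Z-r^\circ\le W$. Induction using \eqref{eq:contract} proves the claim.

(c) We have $0\le Z-Z_0\le W$. The map $x\mapsto\max\{\varphi,x\}$ is nondecreasing and $1$-Lipschitz, so induction using \eqref{eq:contract} gives $0\le Z-Z_j\le e^{-\eta j/2}W$. One more use of \eqref{eq:contract} compares $r_j$ with \eqref{eq:r}.
\end{proof}

The last two lemmas use the notation of Appendix~\ref{app:lower}.

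\begin{lemma}[Value of the Priced Lane]\label{lem:priced}
Fix any design and any $k$. Suppose that stay is not greedy at any state of the priced lane, and let $j(i)$ be a greedy action at $p_i$ for $1\le i\le n$. Then $B>0$ and, with $\delta_j$ as in \eqref{eq:delta},
\[
U_k(p_n)\le B\,\gamma^{\,2n+1-\sum_{i=1}^n\delta_{j(i)}}.
\]
\end{lemma}

\begin{proof}
Every state of the lane has an action that leads surely to a plain state. So $V_1\ge0=V_0$ on the lane. The lane can be left only for $\bot$, so monotonicity of SVI gives $V_{k+1}\ge V_k\ge0$ on it. Every plain state $s$ of the lane therefore satisfies
\begin{equation}\label{eq:plain}
0\le U_k(s)=\gamma V_k(s)\le\gamma\max_aQ_k(s,a).
\end{equation}
At $p_0$, moving is strictly better than staying. Hence $B>U_k(p_0)\ge0$ and $U_k(p_0)\le\gamma B$.

Fix $i\ge1$ and $j=j(i)$. Write $\bar p,\bar b,\bar c,\bar p'$ for the values of $U_k$ at $p_i,b_i,c_i,p_{i-1}$. It suffices to prove $\bar p\le\gamma^{2-\delta_j}\bar p'$. Put
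\[
Q=Q_k(p_i,j)=\bar b+q_j(\bar c-\bar b)-w_j(\bar b-\bar p).
\]
Since stay is not greedy, and by \eqref{eq:plain},
\[
\bar c<\bar p',\qquad0\le\bar b\le\gamma\bar p',\qquad0\le\bar p<Q,\qquad\bar p\le\gamma Q.
\]
Thus $Q=w_j\bar p+q_j\bar c+(1-w_j-q_j)\bar b\le w_jQ+(1-w_j)\bar p'$, so $Q\le\bar p'$ and $\bar p\le\gamma\bar p'$. This settles the case $j=J$.

Let $j<J$. Action $j+1$ is no better than action $j$, so
\[
(q_{j+1}-q_j)(\bar c-\bar b)\le(w_{j+1}-w_j)(\bar b-\bar p).
\]
Equivalently, $q_j(\bar c-\bar b)\le\delta_j(\bar b-\bar p)$. Then $0<Q-\bar p\le(1-w_j+\delta_j)(\bar b-\bar p)$, which shows $\bar b>\bar p$. Hence $\bar p\le\gamma Q\le\gamma(\bar b+\delta_j(\bar b-\bar p))$, and so
\[
\bar p\le\gamma\bar b\,\frac{1+\delta_j}{1+\gamma\delta_j}\le\gamma\bar b\,e^{\delta_j(1-\gamma)}\le\gamma^{1-\delta_j}\bar b\le\gamma^{2-\delta_j}\bar p'.\qedhere
\]
\end{proof}

\begin{lemma}[Early Arrival in the Noisy Lane]\label{lem:walk}
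Let $y$ be an integer with $1\le y\le k/16$, and let $X\le k+y$. Then
\[
\Prob_v(T\le k-y)\ge11^{-\nu},\qquad\text{where }\nu=\lceil64y^2/(\ell^2k)\rceil.
\]
\end{lemma}

\begin{proof}
A sum $\Sigma$ of $t$ independent uniform signs has $\E\Sigma^2=t$ and $\E\Sigma^4\le3t^2$. The Paley--Zygmund inequality gives $\Prob(\Sigma^2\ge t/4)\ge3/16$. By symmetry, $\Prob(\Sigma\le-\sqrt t/2)\ge3/32>1/11$.

Put $n'=k-y-\ell\ge k/2$. Since $k\ge16$, we have $\nu\le k/4+1\le n'$. Split $n'$ independent signs into $\nu$ blocks, each of size at least $\lfloor n'/\nu\rfloor\ge k/(4\nu)$. With probability at least $11^{-\nu}$, every block has sum at most $-\frac14\sqrt{k/\nu}$. The total $S$ then satisfies $S\le-\frac14\sqrt{\nu k}\le-2y/\ell$.

Use these signs to drive the lane. During the first $k$ steps the position is at most $X+k\ell=N-\ell$. So the position agrees with the unrestricted walk with steps $-1\pm\ell$ up to time $n'$, or until it is first at most $\ell$. On the event above, the unrestricted walk at time $n'$ is at $X-n'+\ell S\le\ell$. Hence the lane reaches a position at most $\ell$ by time $n'$, and then reaches $\bot$ within $\ell$ more steps.
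\end{proof}

\begin{thebibliography}{99}\small

\bibitem[An et~al.(2024)]{an}
An, Z., Ding, X., \& Du, W. (2024). Reward bound for behavioral guarantee of model-based planning agents. arXiv:2402.13419.

\bibitem[Bertsekas and Tsitsiklis(1991)]{bt}
Bertsekas, D.~P., \& Tsitsiklis, J.~N. (1991). An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16(3), 580--595.

\bibitem[Cheng et~al.(2021)]{cheng}
Cheng, C.-A., Kolobov, A., \& Swaminathan, A. (2021). Heuristic-guided reinforcement learning. In \emph{NeurIPS}.

\bibitem[Devidze et~al.(2021)]{devidze}
Devidze, R., Radanovic, G., Kamalaruban, P., \& Singla, A. (2021). Explicable reward design for reinforcement learning agents. In \emph{NeurIPS}.

\bibitem[Dynkin and Yushkevich(1969)]{dynkin}
Dynkin, E.~B., \& Yushkevich, A.~A. (1969). \emph{Markov Processes: Theorems and Problems}. Plenum Press.

\bibitem[Gr\"une and Rantzer(2008)]{grune}
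Gr\"une, L., \& Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. \emph{IEEE Transactions on Automatic Control}, 53(9), 2100--2111.

\bibitem[Howard and Matheson(1972)]{howard}
Howard, R.~A., \& Matheson, J.~E. (1972). Risk-sensitive Markov decision processes. \emph{Management Science}, 18(7), 356--369.

\bibitem[Jinnai et~al.(2019)]{jinnai}
Jinnai, Y., Abel, D., Hershkowitz, D.~E., Littman, M.~L., \& Konidaris, G. (2019). Finding options that minimize planning time. In \emph{ICML}.

\bibitem[Laidlaw et~al.(2023)]{laidlaw}
Laidlaw, C., Russell, S., \& Dragan, A. (2023). Bridging reinforcement learning theory and practice with the effective horizon. In \emph{NeurIPS}.

\bibitem[Laud and DeJong(2003)]{laud}
Laud, A., \& DeJong, G. (2003). The influence of reward on the speed of reinforcement learning: An analysis of shaping. In \emph{ICML}.

\bibitem[Myerson(1981)]{myerson}
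Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 58--73.

\bibitem[Ng et~al.(1999)]{ng}
Ng, A.~Y., Harada, D., \& Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}.

\bibitem[Randl{\o}v and Alstr{\o}m(1998)]{randlov}
Randl{\o}v, J., \& Alstr{\o}m, P. (1998). Learning to drive a bicycle using reinforcement learning and shaping. In \emph{ICML}.

\bibitem[Sowerby et~al.(2022)]{sowerby}
Sowerby, H., Zhou, Z., \& Littman, M.~L. (2022). Designing rewards for fast learning. arXiv:2205.15400.

\bibitem[Tessler and Mannor(2020)]{tessler}
Tessler, C., \& Mannor, S. (2020). Reward tweaking: Maximizing the total reward while planning for short horizons. arXiv:2002.03327.

\bibitem[Wen et~al.(2020)]{wen}
Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., \& Singh, S. (2020). On efficiency in hierarchical reinforcement learning. In \emph{NeurIPS}.

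\bibitem[Zhai et~al.(2022)]{zhai}
Zhai, Y., Baek, C., Zhou, Z., Jiao, J., \& Ma, Y. (2022). Computational benefits of intermediate rewards for goal-reaching policy learning. \emph{Journal of Artificial Intelligence Research}, 73, 847--896.

\bibitem[Zhou et~al.(2024)]{tiered}
Zhou, Z., Raman, S.~S., Sowerby, H., \& Littman, M.~L. (2024). Tiered reward: Designing rewards for specification and fast learning of desired behavior. In \emph{Reinforcement Learning Conference}. arXiv:2212.03733.

\end{thebibliography}
\end{document}
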